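\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\F}{{\cal F}(\beta_1,\beta_2)}
\newcommand{\I}{{\mathbb I}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{\Large\bf Nearest Neighbor Classification Based on Counts and Distances:\\ Sharp Lower Bounds for Imbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classifier of Garg, Ghosh and Sarkar counts the neighbors needed to find $k$ minority observations, and it chooses $k$ separately for each test case. We determine how accurate any method of this kind can be. We consider two classes in dimension $d\ge2$, with positive densities of H\"older smoothness at least one and a linear margin condition, and we measure the excess balanced error on a bounded region. First, no classifier based on these counts has a better worst-case rate than undersampling. When the majority density is the rougher one and its sample is polynomially larger, this is a polynomial loss, which is avoided by using distances. Second, every classifier that sees only the labels and the distances from the test case must lose a power of the logarithm of the minority sample size to adapt to unknown smoothness. Validation over the whole sample avoids this loss when the minority smoothness is below $d$. Both lower bounds come from perturbing a normal location problem by a ridge with very small spherical averages, and both are attained up to constants at every imbalance ratio.
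\end{abstract}

\section{Introduction}
\label{sec:intro}

The nearest neighbor classifier \citep{cover1967} sorts the training observations by their distances from a test case $\x$ and then looks only at their labels. \citet{garg2022} adapted it to a sample with $n_1$ majority and $n_2\le n_1$ minority observations. They record the number $N_k(\x)$ of neighbors needed to collect $k$ minority observations, convert it to a negative binomial $p$-value, and follow the strongest evidence found over $k\le k_{\max}$. They prove that this method is consistent. Two features make it attractive: it keeps all majority observations, and it lets each test case select its own $k$. It is natural to ask how much these features can deliver if the $p$-values are combined in the best possible way.

Some related results are available. \citet{aghbalou2023} analyze a balanced nearest neighbor rule when the minority proportion tends to zero. \citet{chatterji2022} show that undersampling is minimax optimal when both densities are Lipschitz, and they leave open what can be gained from further structure \citep[see also][]{hang2021}. In their model, no classifier gets a better rate from the surplus observations, so it cannot show whether a given type of classifier wastes them. For case-specific choices of $k$, the guarantees of \citet{balsubramani2019} and \citet{puchkin2020} contain logarithmic factors. Such a factor is necessary for adaptive estimation at one point \citep{lepski1990,brown1996}. \citet{cai2008} showed that it is also necessary under integrated loss for estimators that treat the coordinates of a Gaussian sequence separately, and this is the closest precedent for our second result. These theorems do not settle the question for nearest neighbors. The misclassification rate averages over test cases, and every test case sees the labels of the entire sample. Distant neighbors can reveal the smoothness, and the Appendix gives a model in which they remove the logarithm completely.

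In this article, we obtain matching lower and upper bounds for three types of classifiers: those that use the counts $N_k(\x)$, those that also use the distances from $\x$, and unrestricted ones. We assume that $d\ge2$, that the densities are positive with smoothness $\beta_1,\beta_2\in[1,b]$ for a fixed $b$, and that a linear margin condition holds. Table~\ref{tab:rates} gives the rates for the excess balanced error on a bounded region. To our knowledge, the lower bounds that separate its rows are new. Section~\ref{sec:lower} describes the model and proves the lower bounds. It also shows that the first entry cannot be improved by choosing $k_{\max}\le n_2/(\log n_2)^3$ from the whole sample, or even with the help of the true densities. Section~\ref{sec:upper} builds classifiers that attain the rates, and Section~\ref{sec:remarks} contains some concluding remarks.

\begin{table}[h]
\centering
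\caption{Optimal rates, where $\gamma_i=2\beta_i/(2\beta_i+d)$ and $\gamma=\min\{\gamma_1,\gamma_2\}$. The sense in which the logarithmic factors are necessary is given in Corollary~\ref{cor:lower}(b).\label{tab:rates}}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
Information used & Known smoothness & Unknown smoothness\\ \hline
Counts & $n_2^{-\gamma}$ & $(\log n_2/n_2)^{\gamma}$\\
Distances and labels & $n_1^{-\gamma_1}+n_2^{-\gamma_2}$ & $(\log n_2/n_1)^{\gamma_1}+(\log n_2/n_2)^{\gamma_2}$\\
Whole sample & $n_1^{-\gamma_1}+n_2^{-\gamma_2}$ & $n_1^{-\gamma_1}+n_2^{-\gamma_2}$ \ (for $\beta_2<d$)\\ \hline
\end{tabular}
\end{table}

\section{Lower bounds for binary classifiers}
\label{sec:lower}

We observe independent samples of sizes $n_1\ge n_2$ from densities $f_1$ (Class-1) and $f_2$ (Class-2) on ${\mathbb R}^d$, where $d\ge2$. We call $\delta$ a \emph{distance classifier} if $\delta(\x)\in\{1,2\}$ is a measurable function of $\x$ and of the two lists of Euclidean distances from $\x$ to the observations of the two classes. We call it a \emph{count classifier} if it is a function of $\x$ and $N_1(\x),\ldots,N_{n_2}(\x)$ only. Both may depend on the sample sizes and on an independent randomization.

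The counts carry the same information as the sequence of labels sorted by distance. So, count classifiers include the usual nearest neighbor rule, its versions with class weights or rank weights \citep{samworth2012}, and the rule of \citet{balsubramani2019}. Moreover, the adjusted $p$-value $e_k(\x)$ of \citet{garg2022} is a strictly increasing function of $N_k(\x)$. Count classifiers are therefore exactly the classifiers that can be built from $\x$ and these $p$-values.

Let $B(\x,r)$ be the closed ball with center $\x$ and radius $r$, and let $A=B({\bf 0},1)$. The balanced error, which is one minus the average recall, is minimized by $\delta^*(\x)=\arg\max_i f_i(\x)$. As in \citet{samworth2012}, we measure the excess error on a compact region. For $f=(f_1,f_2)$, the loss and the regret of $\delta$ are
\[
\ell(\delta,f)=\frac12\int_A|f_1(\x)-f_2(\x)|\,\I\{\delta(\x)\ne\delta^*(\x)\}\,d\x,
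\qquad R(\delta,f)=E\,\ell(\delta,f).
\]
Our lower bounds clearly remain valid if the integral is taken over ${\mathbb R}^d$.

Fix $b>1$ and a constant $L$ that is sufficiently large in terms of $d$ and $b$. A function has H\"older norm of order $\beta$ at most $L$ if, for the largest integer $j<\beta$, its derivatives of orders $0,\ldots,j$ are bounded by $L$ and those of order $j$ are $(\beta-j)$-H\"older with constant $L$. For $\beta_1,\beta_2\in[1,b]$, let $\F$ consist of the pairs of densities such that
\begin{itemize}
\item[(i)] on $B({\bf 0},2)$, $f_i\ge1/L$ and $f_i$ has H\"older norm of order $\beta_i$ at most $L$, for $i=1,2$;
\item[(ii)] $\vol\{\x\in A:|f_1(\x)-f_2(\x)|\le s\}\le Ls$ for all $s>0$.
\end{itemize}
Condition (ii) is the margin condition with exponent one \citep[see][]{audibert2007}. It describes the usual situation in which the densities cross with a non-zero slope. We write $\overline R(\delta)=\sup_{f\in\F}R(\delta,f)$ and define $\gamma_1,\gamma_2,\gamma$ as in Table~\ref{tab:rates}. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, $b$ and $L$, and the results hold for all $n_1\ge n_2\ge C$. The imbalance ratio is not restricted.

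\subsection{A perturbation of the normal location problem}
\label{sec:ridge}

Write $\y=(y_1,\y')$ with $\y'\in{\mathbb R}^{d-1}$. Let $\phi=(\phi_1,\phi_2)$ be the pair of normal densities with identity covariance and means $(-1/\sqrt2,{\bf 0})$ and $(1/\sqrt2,{\bf 0})$. For $d=2$, this is the first simulated example of \citet{garg2022}, up to a rigid motion. The difference $u=\phi_2-\phi_1$ is a positive multiple of $e^{-\|\y\|^2/2}\sinh(y_1/\sqrt2)$. Hence there are constants $\kappa>0$ and $\rho_0\in(0,1/20)$ such that, on $A$,
\begin{equation}\label{eq:u}
\kappa|y_1|\le|u(\y)|\le|y_1|/\kappa,\qquad\text{and}\qquad
\partial u/\partial y_1\ge\kappa\ \text{ if }|y_1|\le\rho_0 .
\end{equation}

We want to move a large piece of the class boundary in a way that no test case near it can detect. Choose a smooth function $\psi$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$, with
\begin{equation}\label{eq:moments}
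\int s^j\psi(s)\,ds=0\qquad\text{for }j=0,\ldots,d-1.
\end{equation}
To get (\ref{eq:moments}), one can add to any function with the other properties a non-negative bump on $(1/2,1)$ times a suitable polynomial of degree below $d$. Also choose a smooth function $\zeta$ on ${\mathbb R}^{d-1}$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. For $\beta\in[1,b]$, $0<h\le\rho\le\rho_0$ and $\z\in{\mathbb R}^{d-1}$ with $\|\z\|\le1/2$, define the \emph{ridge}
\[
w_\z(\y)=\Delta\,\psi(y_1/h)\,\zeta\big((\y'-\z)/\rho\big),\qquad \Delta=ah^\beta,
\]
where $a>0$ is a small constant. It has integral zero, and it is supported in $Q_\z=B((0,\z),5\rho)\subset A$. Fix a set $Z$ of such points $\z$, containing ${\bf 0}$, for which the balls $Q_\z$ are disjoint and $c\rho^{1-d}\le|Z|\le C\rho^{1-d}$.

Let $w$ be the sum of the $w_\z$ over any subset of $Z$. We put these ridges in Class-1 by taking $\beta=\beta_1$ and $f=(\phi_1+w,\phi_2)$, and in Class-2 by taking $\beta=\beta_2$ and $f=(\phi_1,\phi_2-w)$. In both cases $f\in\F$ if $a$ is small. Indeed, the derivatives of $w$ of order $j\le b+1$ are bounded by $Cah^{\beta-j}$. Treating increments shorter and longer than $h$ separately, we see that its H\"older norm of order $\beta$ is at most $Ca$. So, $f_1$ and $f_2$ are positive densities satisfying (i). Since $\beta\ge1$, we can also ensure that $|\partial w/\partial y_1|\le\kappa/2$. On a segment of $A$ parallel to the first axis, $f_2-f_1=u-w$ then has slope at least $\kappa/2$ where $|y_1|\le h$, and it equals $u$ elsewhere. By (\ref{eq:u}), it lies in $[-s,s]$ on a set of length at most $6s/\kappa$, which gives (ii). The empty sum shows that $\phi\in\F$.

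The test cases of interest are those in
\[
D_\z=\{\x:\ \kappa\Delta/4\le x_1\le\kappa\Delta/2,\ \|\x'-\z\|\le\rho/2\}.
\]
For small $a$, we have $\kappa\Delta\le h$, so that $w_\z=\Delta$ and $\kappa^2\Delta/4\le u\le\Delta/2$ on $D_\z$. Thus $\delta^*=1$ on $D_\z$ if the ridge $w_\z$ is present, and $\delta^*=2$ there if it is absent. In both cases,
\begin{equation}\label{eq:D}
|f_1-f_2|\ge c\Delta\ \text{ on }D_\z,\qquad \vol(D_\z)\ge c\Delta\rho^{d-1}.
\end{equation}
For $\x\in D_\z$, we also have $\operatorname{supp}w_\z\subset B((0,\z),2\rho)\subset B(\x,3\rho)\subset Q_\z$.

The squared $L_2$ norm of a ridge is of order $\Delta^2h\rho^{d-1}$. The next lemma shows that, after averaging over spheres centered at any point of $D_\z$, only $O(\Delta^2h^d)$ remains. This is no more than for a single bump of diameter $h$.

\begin{lemma}\label{lem:sphere}
Let $\x\in D_\z$. Let $\overline w(r)$ be the average of $w_\z$ over the sphere of radius $r$ about $\x$, and let $W(r)=\int_{B(\x,r)}w_\z$. Both vanish for $r\ge3\rho$, and
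\[
|\overline w(r)|+r^{-d}|W(r)|\le C\eta(r),\qquad\text{where }\eta(r)=\Delta\min\{1,(h/r)^d\}.
\]
Moreover, $\int_0^\infty\eta(r)^2r^{d-1}dr=2\Delta^2h^d/d$.
\end{lemma}

\begin{proof}
The first assertion follows from $\int w_\z=0$ and the location of the support. The last one is a direct computation. For $r\le4h$, we use $|\overline w(r)|\le C\Delta$. For $4h<r<3\rho$, we condition on the first coordinate $s$ of a uniform unit vector to get
\[
\overline w(r)=\Delta\int_{-1}^1\psi\Big(\frac{x_1+rs}{h}\Big)S(s)\,ds,\qquad
S(s)=c_d(1-s^2)^{(d-3)/2}\,E\,\zeta\Big(\frac{\x'-\z+r\sqrt{1-s^2}\,{\bf V}}{\rho}\Big).
\]
Here $c_d$ is a normalizing constant and ${\bf V}$ is uniform on the unit sphere of ${\mathbb R}^{d-1}$. The factor involving $\psi$ vanishes unless $|s|\le2h/r<1/2$. Since $r/\rho\le3$, the first $d$ derivatives of $S$ are bounded by $C$ on $[-1/2,1/2]$. By (\ref{eq:moments}), the Taylor polynomial of $S$ of degree $d-1$ at $0$ contributes nothing to the integral. The remainder is at most $C(h/r)^d$, on an interval of length $4h/r$. Hence $|\overline w(r)|\le C\Delta\min\{1,(h/r)^{d+1}\}$ for all $r$. Integration against $r^{d-1}dr$ gives $|W(r)|\le C\Delta\min\{r,h\}^d$.
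\end{proof}

So, the distances from $\x$ contain little information about the ridge. The counts can contain much less, because they do not change when an increasing function is applied to all distances. We use such a function to transfer the ridge from the large sample to the small one. The underlying observation, that neighbor ranks hide the local density, also appears in \citet{luxburg2013}.

\begin{lemma}\label{lem:test}
Let $\x\in D_\z$. Let $P_0$ refer to the pair $\phi$, and $P_1$ to the pair with the single ridge $w_\z$ in Class-$i$. Then
\begin{equation}\label{eq:test}
P_1\{\delta(\x)=2\}+e^{\Lambda}P_0\{\delta(\x)=1\}\ge1/2
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(a)] $\delta$ is a distance classifier and $\Lambda=Cn_i\Delta^2h^d$.
\item[(b)] $\delta$ is a count classifier and $\Lambda=Cn_2\Delta^2h^d$.
\item[(c)] $i=1$, $\delta$ is a count classifier based on $\nu_1$ and $\nu_2$ observations from the two distributions conditioned on $Q_\z$, and $\Lambda=C\nu_2\Delta^2h^d/\Phi_\z$, where $\Phi_\z=\int_{Q_\z}\phi_2$.
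\end{itemize}
\end{lemma}

\begin{proof}
If two laws satisfy $1+\chi^2(\mu_1,\mu_0)\le e^\Lambda$, the Cauchy--Schwarz inequality gives, for every event ${\cal E}$,
\begin{equation}\label{eq:cs}
\mu_1({\cal E})\le\{e^\Lambda\mu_0({\cal E})\}^{1/2}\le\{1+e^\Lambda\mu_0({\cal E})\}/2 .
\end{equation}
This is the usual two-point argument for adaptation \citep{lepski1990,brown1996}. We apply it to the event $\{\delta(\x)=1\}$. Since $1+\chi^2$ is multiplicative over independent observations, it suffices to bound the divergence for one observation.

(a) Let $\overline\phi_j(r)$ be the spherical average of $\phi_j$ about $\x$. On $[0,1]$, it is Lipschitz and bounded away from zero, uniformly in $\x$. Under $P_0$, the distance of a Class-$j$ observation from $\x$ has density $g_j(r)=s_dr^{d-1}\overline\phi_j(r)$, where $s_d$ is the area of the unit sphere. The ridge replaces $\overline\phi_i$ by $\overline\phi_i\pm\overline w$ and leaves the other class unchanged. By Lemma~\ref{lem:sphere}, the divergence is $s_d\int(\overline w^{\,2}/\overline\phi_i)\,r^{d-1}dr\le C\Delta^2h^d$.

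(b) For $i=2$, this follows from (a), so let $i=1$. A majority distance has distribution function $G(r)=\int_0^rg_1$ under $P_0$, and $G+W$ under $P_1$. Both have positive derivatives on $(0,\infty)$. Therefore,
\[
\tau=G^{-1}\circ(G+W)
\]
is an increasing bijection of $[0,\infty)$, and it is the identity on $[3\rho,\infty)$. Under $P_1$, apply $\tau$ to all $n_1+n_2$ distances. This does not change $\delta(\x)$. The transformed majority distances have distribution function $G$, exactly as under $P_0$, so they contribute nothing to the divergence.

A transformed minority distance has density $g_2(r)/\tau'(r)$ at the point $\tau(r)$. Differentiating $G\circ\tau=G+W$, we find that its ratio to the null density $g_2(\tau(r))$ is
\[
\lambda(r)=\frac{\overline\phi_2(r)}{\overline\phi_1(r)+\overline w(r)}\cdot
\frac{\overline\phi_1(\tau(r))}{\overline\phi_2(\tau(r))}.
\]
This equals $1$ for $r\ge3\rho$. For $r<3\rho$, we have $\tau(r)<3\rho$, $\lambda(r)\ge c$ and
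\[
|W(r)|=|G(\tau(r))-G(r)|\ge c|\tau(r)^d-r^d|\ge cr^{d-1}|\tau(r)-r|.
\]
Lemma~\ref{lem:sphere} now gives $|\tau(r)-r|\le C\eta(r)$, and hence $|\lambda(r)-1|\le C\eta(r)$. The divergence for one minority observation is thus
\[
\int_0^{3\rho}\frac{(\lambda(r)-1)^2}{\lambda(r)}\,g_2(r)\,dr\le C\Delta^2h^d .
\]

(c) The ridge does not change the probability of $Q_\z$, and $B(\x,3\rho)\subset Q_\z$. So, on $[0,3\rho]$, conditioning divides the distance density of each class by a constant that is the same under both hypotheses. Beyond $3\rho$, the two hypotheses agree. The same map $\tau$ can be used, and the divergence in (b) is divided by $\Phi_\z$.
\end{proof}

\subsection{Lower bounds on the regret}

The next theorem gives a trade-off between the regret on the normal problem and the regret on one perturbation of it. The perturbation depends on the sample sizes, but not on the classifier.

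\begin{theorem}\label{thm:lower}
Let $i\in\{1,2\}$ and $1\le t\le n_2$. There are pairs $f,\tilde f\in\F$, each differing from $\phi$ only in Class-$i$, such that
\begin{align*}
R(\delta,f)+e^tR(\delta,\phi)&\ge c\,(t/n_i)^{\gamma_i}\quad\text{for every distance classifier }\delta,\\
R(\delta,\tilde f)+e^tR(\delta,\phi)&\ge c\,(t/n_2)^{\gamma_i}\quad\text{for every count classifier }\delta.
\end{align*}
\end{theorem}

\begin{proof}
Let $m=n_i$ in the first case and $m=n_2$ in the second. Put the ridge $w_{\bf 0}$ in Class-$i$, with $\rho=\rho_0$ and $h=h_0(t/m)^{1/(2\beta_i+d)}$. If the constant $h_0\le\rho_0$ is small, Lemma~\ref{lem:test} gives (\ref{eq:test}) with $\Lambda\le t$ for every $\x\in D_{\bf 0}$. We integrate over $D_{\bf 0}$ and use (\ref{eq:D}). The left side of the required inequality is then at least $c\Delta^2\rho_0^{d-1}$, which is of order $(t/m)^{\gamma_i}$.
\end{proof}

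\begin{corollary}\label{cor:lower}
(a) Every count classifier satisfies $\overline R(\delta)\ge cn_2^{-\gamma}$. Every classifier, of any type, satisfies $\overline R(\delta)\ge c(n_1^{-\gamma_1}+n_2^{-\gamma_2})$.

\noindent (b) Fix $\epsilon>0$, and allow the constants to depend on it. If a count classifier has $R(\delta,\phi)\le n_2^{-\gamma-\epsilon}$, then $\overline R(\delta)\ge c(\log n_2/n_2)^\gamma$. If a distance classifier has $R(\delta,\phi)\le n_2^{-\gamma_2-\epsilon}$, then
\[
\overline R(\delta)\ge c\big\{(\log n_2/n_1)^{\gamma_1}+(\log n_2/n_2)^{\gamma_2}\big\}.
\]
\end{corollary}

\begin{proof}
(a) The first claim is Theorem~\ref{thm:lower} with $t=1$, since $\phi\in\F$. The second follows from the standard hypercube argument \citep[cf.][]{marron1983,audibert2007}. Take $\rho=h=h_0n_i^{-1/(2\beta_i+d)}$, and put each $w_\z$, $\z\in Z$, in Class-$i$ independently with probability $1/2$. Given the other ridges, adding $w_\z$ changes the law of a Class-$i$ observation by a $\chi^2$ divergence of at most $C\int w_\z^2\le C\Delta^2h^d$. For small $h_0$, (\ref{eq:cs}) gives (\ref{eq:test}) with $\Lambda=1$ for any classifier. So, each $\x\in D_\z$ has $\delta(\x)\ne\delta^*(\x)$ with average probability at least $1/(4e)$. By (\ref{eq:D}), the average regret is at least $c|Z|\Delta^2\rho^{d-1}$, which is of order $n_i^{-\gamma_i}$. This holds for $i=1,2$.

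(b) Use Theorem~\ref{thm:lower} with $t=(\epsilon/2)\log n_2$ and the value of $i$ that makes the right side larger. In both cases, $e^tR(\delta,\phi)$ is at most $Cn_2^{-\epsilon/2}$ times that right side.
\end{proof}

Part (b) describes the price of adaptation. Suppose that a count or distance classifier attains the optimal rate over the smoothest class ${\cal F}(b,b)$, even up to a power of $\log n_2$. Since this class contains $\phi$, the classifier must lose the logarithmic factor over every $\F$ with $\beta_2<b$. This is true for balanced samples as well.

\subsection{Data-driven choice of $k_{\max}$}

If $k_{\max}$ is chosen by cross-validation, the method of \citet{garg2022} is no longer a count classifier. The choice uses the whole sample, from which a long ridge may be easy to detect. We now show that the bound $n_2^{-\gamma_1}$ survives, even if we select the candidate with the smallest true loss.

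\begin{theorem}\label{thm:select}
There is a constant $c_0>0$ with the following property. Let $\delta_1,\ldots,\delta_M$ be non-randomized count classifiers that use only $\x$ and $N_1(\x),\ldots,N_K(\x)$, where
\[
K\ge n_2^{\gamma_1}\qquad\text{and}\qquad\log(2M)\le c_0(n_2/K)^{1-1/d}.
\]
Then there is a pair $f=(f_1,\phi_2)\in\F$ for which $E\min_{j\le M}\ell(\delta_j,f)\ge cn_2^{-\gamma_1}$.
\end{theorem}

\begin{proof}
Take $h=h_0n_2^{-1/(2\beta_1+d)}$ and $\rho=C_0(K/n_2)^{1/d}$, where $h_0\le1$ is small and $C_0\ge1$ is large. Then $h\le\rho$. If $c_0$ is small enough, the assumption on $M$ also forces $\rho\le\rho_0$. We choose $C_0$ so that each ball $B((0,\z),2\rho)$ has $\phi_2$-probability at least $2K/n_2$. Let $\sigma_\z$, $\z\in Z$, be independent and uniform on $\{0,1\}$, and let $f_1=\phi_1+\sum_\z\sigma_\z w_\z$.

Let $\nu_{i\z}$ be the number of Class-$i$ observations in $Q_\z$. Each ridge has integral zero, so the array $\nu$ is independent of $\sigma$. Given $\nu$, the blocks consisting of $\sigma_\z$ and the labeled observations in $Q_\z$ are independent over $\z$. Let ${\cal E}_1$ be the event that $\nu_{2\z}\le2n_2\Phi_\z$ for all $\z$. Let ${\cal E}_2$ be the event that each $B((0,\z),2\rho)$ contains at least $K$ minority observations. By Chernoff's bound, ${\cal E}_1\cap{\cal E}_2$ fails with probability at most $2|Z|e^{-cK}$. This is below $1/4$ for large $n_2$, because $|Z|\le Cn_2$ and $K\ge n_2^{2/(d+2)}$.

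For $\x\in D_\z$, define $\delta_{j\z}(\x)$ by applying $\delta_j$ to the counts computed from the observations in $Q_\z$ alone. If $\nu_{2\z}<K$, set $\delta_{j\z}(\x)=1$. On ${\cal E}_2$, the $K$-th minority neighbor of $\x$ lies in $B(\x,3\rho)\subset Q_\z$, and so $\delta_{j\z}(\x)=\delta_j(\x)$. Let $T_{j\z}\in[0,1]$ be the fraction of $D_\z$ on which $\delta_{j\z}\ne\delta^*$. Given $\nu$, it depends only on the block $\z$. On ${\cal E}_1$, Lemma~\ref{lem:test}(c) applies with $\Lambda\le1$ if $h_0$ is small, and it gives $E(T_{j\z}\mid\nu)\ge1/(4e)$. By Hoeffding's inequality, on ${\cal E}_1$,
\[
P\Big(\min_{j\le M}\frac1{|Z|}\sum_{\z\in Z}T_{j\z}<\frac1{8e}\ \Big|\ \nu\Big)\le M\exp\{-|Z|/(32e^2)\}.
\]
Since $|Z|\ge c\rho^{1-d}\ge c\,C_0^{1-d}\log(2M)/c_0$, this is at most $1/2$ for small $c_0$. So, by (\ref{eq:D}), with probability at least $1/4$ all $M$ losses are at least $c|Z|\Delta^2\rho^{d-1}$, which is of order $n_2^{-\gamma_1}$. The required bound holds on average over $\sigma$, and hence for some value of $\sigma$.
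\end{proof}

For large $n_2$, the conditions hold with $K=M=\lfloor n_2/(\log n_2)^3\rfloor$. This covers every way of selecting $k_{\max}\le K$. One may also select thresholds or weights from a grid of size polynomial in $n_2$ at the same time. Note that the minority density in Theorem~\ref{thm:select} is a known normal density, and $n_1$ is arbitrarily large.

\section{Classifiers that attain the lower bounds}
\label{sec:upper}

We combine three known devices. Bias is removed by extrapolation over several neighborhood sizes \citep[cf.][]{samworth2012,okuno2020,cao2021}. A case-specific $k$ is obtained by intersecting confidence intervals \citep{lepski1990,goldenshluger1997}. A global choice is made by hold-out validation \citep[see][]{boucheron2005}.

Let $q=\lceil b/2\rceil$, and let $\omega_1,\ldots,\omega_q$ solve the Vandermonde system
\begin{equation}\label{eq:weights}
\sum_{l=1}^q\omega_l=1,\qquad\sum_{l=1}^q\omega_l\,l^{2j/d}=0\quad(1\le j<q).
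\end{equation}
Let $M_i(\x,v)$ be the number of Class-$i$ observations in the ball of volume $v$ about $\x$. We estimate $f_i(\x)$ from the distances, and $\theta(\x)=f_1(\x)/f_2(\x)$ from the counts, by
\[
\hat f_{i,k}(\x)=\sum_{l=1}^q\omega_l\frac{M_i(\x,lk/n_i)}{lk},\qquad
\hat\theta_k(\x)=\frac{n_2}{n_1}\sum_{l=1}^q\omega_l\frac{N_{lk}(\x)-lk}{lk}.
\]
The count classifier chooses Class-1 when the estimate of $\theta(\x)$ exceeds $1$. The distance classifier chooses the class with the larger density estimate, and it may use different values of $k$ for the two classes. To treat the estimates together, let $(\hat g_k,g,m,\beta)$ stand for $(\hat f_{i,k},f_i,n_i,\beta_i)$ or for $(\hat\theta_k,\theta,n_2,\min\{\beta_1,\beta_2\})$. If $\beta$ is known, we take $k=\lceil m^{2\beta/(2\beta+d)}\rceil$. Otherwise we use Algorithm~\ref{algo}, whose constants $c_1$ and $C_1$ come from Lemma~\ref{lem:dev} and do not depend on $\beta$.

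\begin{algorithm}[h]
\caption{Case-specific estimate of $g(\x)$\label{algo}}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE The estimates $\hat g_k(\x)$ and the sample size $m$.
\ENSURE An estimate $\hat g(\x)$.
\STATE Set $t=2\log m$ and $I={\mathbb R}$.
\FOR{$k=\lceil t\rceil$ to $\lfloor c_1m\rfloor$}
\STATE Let $I_k$ be the closed interval with center $\hat g_k(\x)$ and half-length $2C_1(t/k)^{1/2}$.
\STATE If $I\cap I_k$ is empty, leave the loop. Otherwise replace $I$ by $I\cap I_k$.
\ENDFOR
\RETURN the midpoint of $I$.
\end{algorithmic}
\end{algorithm}

\subsection{Rates of convergence}

\begin{lemma}\label{lem:dev}
There are constants $c_1,C_1>0$ such that, for $f\in\F$, $\x\in A$ and $1\le t\le k\le c_1m$,
\[
P\Big(|\hat g_k(\x)-g(\x)|>C_1\big\{(k/m)^{\beta/d}+(t/k)^{1/2}\big\}\Big)\le C_1e^{-t}.
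\]
\end{lemma}

\begin{proof}
Let $F_i(v)$ be the $f_i$-probability of the ball of volume $v\le\vol(A)$ about $\x$. The odd terms in the Taylor expansion of $f_i$ integrate to zero over the ball, so
\begin{equation}\label{eq:taylor}
F_i(v)/v=f_i(\x)+\sum_{1\le j<\beta_i/2}a_{ij}v^{2j/d}+O(v^{\beta_i/d}).
\end{equation}
Here and below, all coefficients and remainder constants are bounded by $C$. By (\ref{eq:weights}), the bias of $\hat f_{i,k}(\x)$ is $O((k/n_i)^{\beta_i/d})$. Each $M_i(\x,lk/n_i)$ is binomial with mean at most $Ck$, so Bernstein's inequality proves the claim for $\hat f_{i,k}$.

For the counts, define $H$ on $[0,\vol(A)/L]$ by $H(F_2(v))=F_1(v)$. It satisfies $H(0)=0$, and it is Lipschitz with constant $L^2$. Put $p=F_2(v)$, which is of the same order as $v$. By (\ref{eq:taylor}), up to an error $O(v^{\beta/d})$, the ratio $H(p)/p$ is a polynomial in $v^{2/d}$ with constant term $\theta(\x)$. To the same accuracy, for $1\le j<\beta/2$, $p^{2j/d}$ is a polynomial in $v^{2/d}$ with lowest term $f_2(\x)^{2j/d}v^{2j/d}$. Since $f_2(\x)\ge1/L$, we can solve this triangular system for the powers of $v$ and obtain
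\[
H(p)/p=\theta(\x)+\sum_{1\le j<\beta/2}b_jp^{2j/d}+O(p^{\beta/d}).
\]
In view of (\ref{eq:weights}), it remains to show that, for each $k'\in\{k,2k,\ldots,qk\}$,
\begin{equation}\label{eq:count}
\Big|\frac{n_2(N_{k'}(\x)-k')}{n_1k'}-\frac{H(k'/n_2)}{k'/n_2}\Big|\le C(t/k)^{1/2}
\end{equation}
with probability at least $1-4e^{-t}$. Let $U$ be the $f_2$-probability of the smallest ball about $\x$ that contains $k'$ minority observations. It is the $k'$-th order statistic of $n_2$ uniform variables. So, $|n_2U-k'|\le C(kt)^{1/2}$ with probability at least $1-2e^{-t}$. On this event, $U\le Ck/n_2$ lies in the domain of $H$ if $c_1$ is small. Given the minority sample, $N_{k'}(\x)-k'$ is then binomial with parameters $n_1$ and $H(U)$. With probability at least $1-2e^{-t}$, it is within $C\{(n_1kt/n_2)^{1/2}+t\}$ of its mean. The Lipschitz property of $H$ and the inequalities $n_2\le n_1$ and $t\le k$ now give (\ref{eq:count}).
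\end{proof}

\begin{theorem}\label{thm:upper}
Let $\beta_1,\beta_2\in[1,b]$. The classifiers in (b) and (c) depend on $b$ and $L$, but not on $\beta_1$ and $\beta_2$.
\begin{itemize}
\item[(a)] With known smoothness, the count classifier has $\overline R\le Cn_2^{-\gamma}$, and the distance classifier has $\overline R\le C(n_1^{-\gamma_1}+n_2^{-\gamma_2})$.
\item[(b)] With Algorithm~\ref{algo}, the count classifier has $\overline R\le C(\log n_2/n_2)^\gamma$, and the distance classifier has $\overline R\le C\{(\log n_2/n_1)^{\gamma_1}+(\log n_2/n_2)^{\gamma_2}\}$.
\item[(c)] There is an unrestricted classifier with $\overline R\le C\{n_1^{-\gamma_1}+n_2^{-\gamma_2}+(\log n_2/n_2)^{2/3}\}$. For fixed $\beta_2<d$, the last term is $o(n_2^{-\gamma_2})$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\xi$ be the stated rate, and note that $\xi\ge1/n_2$. Let $T=\lfloor\log n_2\rfloor$. By Lemma~\ref{lem:dev}, for $1\le t\le T$, we have $P\{\delta(\x)\ne\delta^*(\x)\}\le Ce^{-t}$ whenever $|f_1(\x)-f_2(\x)|>C(t\xi)^{1/2}$. Divide $A$ according to these thresholds for $t=1,\ldots,T$. The margin condition gives
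\[
R(\delta,f)\le C\xi+C\sum_{t=1}^{T-1}(t+1)\xi e^{-t}+Ce^{-T}\le C\xi .
\]

(b) Let $t=2\log m$ and $k_*=\lfloor m^{2\beta/(2\beta+d)}t^{d/(2\beta+d)}\rfloor$, which lies in $[t,c_1m]$ for large $m$. For $k\le k_*$, we have $(k/m)^{\beta/d}\le(t/k)^{1/2}$. By Lemma~\ref{lem:dev}, with probability at least $1-C_1/m$, all the intervals $I_k$ with $k\le k_*$ contain $g(\x)$. The algorithm then completes step $k_*$, and its output lies in $I_{k_*}$. So, $|\hat g(\x)-g(\x)|\le C(\log m/m)^{\beta/(2\beta+d)}$. The margin condition bounds the two regrets by $C(\log n_2/n_2)^\gamma$ and $C\sum_i(\log n_i/n_i)^{\gamma_i}$. If $n_1\le n_2^{d+2}$, we can replace $\log n_1$ by $\log n_2$ at the cost of a constant. Otherwise, $(\log n_1/n_1)^{\gamma_1}\le n_1^{-1/(d+2)}\le1/n_2$, and this term can be dropped.

(c) We may assume that $n_1\le n_2^{d+2}$, since discarding further observations does not change the order of the bound. Split each sample into halves. From the first halves, construct the distance classifiers for all pairs $(k_1,k_2)$ with $k_i\le n_i$. There are at most $n_2^{d+3}$ of them. Select the one with the smallest empirical balanced error on the second halves, counting only errors in $A$.

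Condition on the first halves, and consider a candidate $\delta$ with loss $\ell$. By the margin condition, $\vol\{\x\in A:\delta(\x)\ne\delta^*(\x)\}\le\inf_{s>0}(Ls+2\ell/s)\le C\ell^{1/2}$. The difference between the empirical errors of $\delta$ and $\delta^*$ is therefore a sum of independent terms bounded by $C/n_2$, with mean $\ell$ and variance at most $C\ell^{1/2}/n_2$. Take $t=(d+4)\log n_2$. By Bernstein's inequality, with probability at least $1-2/n_2$, this difference is within
\[
C\{\ell^{1/4}(t/n_2)^{1/2}+t/n_2\}\le\ell/2+C(t/n_2)^{2/3}
\]
of $\ell$ for all candidates. On this event, the selected classifier has loss at most $3\min_\delta\ell(\delta,f)+C(t/n_2)^{2/3}$. Taking expectations and using (a) proves the bound. Finally, $\gamma_2<2/3$ if $\beta_2<d$.
\end{proof}

The rates for count classifiers do not involve $n_1$. They are therefore also attained after the majority class has been undersampled to size $n_2$. If $\beta_1<\beta_2$, the minimax regret of count classifiers exceeds that of distance classifiers by a factor of order
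\[
\min\{(n_1/n_2)^{\gamma_1},\ n_2^{\gamma_2-\gamma_1}\}.
\]
For example, with $d=2$, $\beta_1=1$, $\beta_2=2$ and $n_1\ge n_2^{4/3}$, the two rates are $n_2^{-1/2}$ and $n_2^{-2/3}$.

\section{Concluding Remarks}
\label{sec:remarks}

We have found the best rates, over the classes $\F$, that any use of the negative binomial $p$-values can give. No refinement of the evidence rule has a better worst-case rate than undersampling. To benefit from a large majority sample, it suffices to use the distances and to smooth the two classes at different scales. If the smoothness is unknown, choosing these scales from the distances to one test case costs a logarithmic factor, which validation over the whole sample avoids when $\beta_2<d$.

These are worst-case statements, and the least favorable densities depend on the sample sizes. They do not exclude gains in constants of the kind suggested by the experiments of \citet{garg2022}. We have not determined the corresponding rates for more than two classes, for smoothness below one, or for other margin exponents.

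\appendix
\section*{Appendix: Additional Results}

Here we show that a case-specific choice of the scale is not always costly. Thus a bound like Corollary~\ref{cor:lower}(b) is not an automatic consequence of the theory of estimation at a point. We work on the circle ${\mathbb R}/{\mathbb Z}$ with no margin condition, and we integrate the loss over the whole circle. In this setting, the usual rate for known smoothness $\beta$ is $n^{-\beta/(2\beta+1)}$. We use blockwise selection of Fourier coefficients in the spirit of \citet{efromovich1985}, but we carry it out separately at each test case.

\begin{theorem}\label{thm:circle}
On the circle, there is a distance classifier, depending only on $L$ and the sample sizes, with the following property. If $f_i$ has H\"older norm of order $\beta_i>0$ at most $L$ for $i=1,2$, then its regret is at most $C\sum_in_i^{-\beta_i/(2\beta_i+1)}$, where $C$ depends on $\beta_1$, $\beta_2$ and $L$.
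\end{theorem}

\begin{proof}
The loss of a plug-in classifier is at most half the sum of the $L_1$ errors of the two density estimates. So, we consider one density $f$, of smoothness $\beta$, and a sample of size $n$. Let $p_j(x)=2E\cos\{2\pi j(X-x)\}$, so that $f=1+\sum_{j\ge1}p_j$ in $L_2$. The corresponding sample mean $\hat p_j(x)$ depends only on the distances from $x$. For $J=1,2,4,\ldots$, let ${\bf v}_J(x)=(p_j(x))_{J\le j<2J}$, let $g_J(x)$ be the sum of its coordinates, and let $\sigma_J^2=2LJ/n$. With hats denoting sample versions, define
\[
\hat f(x)=1+\sum_{J\le n}\hat g_J(x)\,\I\{\|\hat{\bf v}_J(x)\|>4\sigma_J\}.
\]
Fix a block and drop the subscript $J$. We first show that
\begin{equation}\label{eq:circle}
\|{\bf v}(x)\|\le s\ \text{ for all }x\in S\qquad\text{implies}\qquad\int_S|g|\le4s .
\end{equation}
Let $S$ have measure $\mu>0$. Call $j$ exceptional if the Fourier coefficient of $\I_S$ at frequency $2j$ has modulus above $\mu/2$. By Bessel's inequality, there are at most $4/\mu$ such $j$. Their total contribution to $g$ is thus at most $2s/\sqrt\mu$ in absolute value on $S$. Next, $p_j(x)^2=\|p_j\|_2^2\{1+\cos(4\pi jx+\alpha_j)\}$ for some phase $\alpha_j$. Hence $\int_Sp_j^2\ge\mu\|p_j\|_2^2/2$ for every other $j$ in the block. By orthogonality, the sum of these $p_j$ has $L_2$ norm at most $\sqrt2s$. This proves (\ref{eq:circle}).

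The vector $\hat{\bf v}(x)-{\bf v}(x)$ is an average of $n$ independent centered vectors. Each has squared norm at most $16J$ and, since $f\le L$, a covariance matrix of operator norm at most $2L$. Therefore,
\[
E(\hat g-g)^2\le\sigma^2,\qquad E\|\hat{\bf v}-{\bf v}\|^2\le\sigma^2,\qquad
\operatorname{Var}\big(\|\hat{\bf v}-{\bf v}\|^2\big)\le C\Big(\frac{J^2}{n^3}+\frac J{n^2}\Big)\le\frac{C\sigma^4}J
\]
at every $x$. The expected $L_1$ error of the block is at most
\[
\int\sigma\,P(\|\hat{\bf v}(x)\|>4\sigma)^{1/2}dx+\int|g(x)|\,P(\|\hat{\bf v}(x)\|\le4\sigma)\,dx .
\]
Where $\|{\bf v}(x)\|>8\sigma$, the last probability is at most $4\sigma^2/\|{\bf v}(x)\|^2$. Applying (\ref{eq:circle}) to $\{\|{\bf v}\|\le8\sigma\}$ and to the sets $\{2^l\sigma<\|{\bf v}\|\le2^{l+1}\sigma\}$, $l\ge3$, shows that the error is at most $C\sigma$. If $\|g\|_2\le\sigma$, then $\|{\bf v}(x)\|\le\sqrt2\sigma$ everywhere. In this case, Chebyshev's inequality bounds the first probability by $C/J$, and the error is at most $\|g\|_2+Cn^{-1/2}$. Finally, $\|g_J\|_2\le CJ^{-\beta}$ by Jackson's theorem on trigonometric approximation. Summing over the dyadic blocks gives
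\[
E\|\hat f-f\|_1\le C\sum_{J\le n}\big(\min\{\sigma_J,J^{-\beta}\}+n^{-1/2}\big)+Cn^{-\beta}\le Cn^{-\beta/(2\beta+1)}.\qedhere
\]
\end{proof}

\end{document}
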